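# The Largest Safe Barrier Update for Full Newton Steps on Gaussian Monotone Linear Complementarity Problems Is of Order $1/\sqrt{\log n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infeasible interior-point method that takes one undamped Newton step per iteration, with no centering steps and no line search. Its worst-case theory uses barrier updates $\theta$ of order $1/n$, yet constant updates usually worked in the random experiments of [8]. We determine the order of the largest update that keeps the iterates positive when $M=AWA^T$. Here $A$ is an $n\times m$ Gaussian matrix, $W$ is a fixed, bounded, strongly monotone matrix, and $m$ is proportional to $n$ and above an explicit threshold. The vector $q$ is Gaussian or is generated from a prescribed solution. From the standard starting point and with high probability, $\theta=c_0/\sqrt{\log n}$ keeps the iterates positive, while $\theta\ge C_0/\sqrt{\log n}$ does not. For Gaussian $q$, an update independent of $n$ becomes safe after $O(\sqrt{\log n}\,\log\log n)$ steps. This gives accuracy $\epsilon\ge e^{-n}$ in $O(\log(n/\epsilon))$ full Newton steps.

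**Key words:** linear complementarity problems, infeasible interior-point method, full-Newton-step, probabilistic analysis, leave-one-out method

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the Linear Complementarity Problem (*LCP*) asks for $x,s\in\mathbb R^n$ with

$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0. \tag{1}$$

Products and quotients of vectors are taken componentwise. The problem is *monotone* if $u^TMu\ge0$ for all $u$. This class contains the optimality conditions of linear and convex quadratic programming.

Interior-Point Methods (*IPMs*) solve monotone problems with $O(\sqrt n)$ iterations per digit of accuracy, given a well-centered feasible point [6] or a homogeneous embedding [16]. Infeasible *IPMs* work on the original problem and need neither. Roos [11] designed an infeasible method for linear optimization that uses only full Newton steps, and later removed its centering steps [12]. Lešaja and Ozen [8] carried the one-step method over to monotone *LCP*. These methods multiply the barrier parameter by $1-\theta$, with $\theta$ of order $1/n$. The resulting $O(n)$ iterations per digit is also the bound in the recent framework of Lee and Yun [7].

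The experiments in [8] look very different. On random problems with $n=1000$, the theoretical update needed 16795 iterations and $\theta=0.5$ needed 37. The update $\theta=0.9$ worked up to $n=100$ and failed at $n=1000$. That paper gives no guarantee for constant updates. It leaves open how large $\theta$ may be on random problems, and whether it must decrease with $n$ at all.

Earlier probabilistic analyses do not answer this. For random linear programs, Ye [15] proved an $O(\sqrt n\log n)$ iteration bound, and Anstreicher et al. [2] proved an expected $O(n\log n)$ bound for an infeasible method. Both use randomness to control the accuracy needed for termination and keep the worst-case progress per step. Mizuno, Todd and Ye [10] anticipated logarithmic dependence on $n$, under a heuristic assumption of randomness at each iteration.

We answer the question for two Gaussian models, defined in Section 2. They include the Wishart matrix $AA^T$ with $A$ square, as well as singular and nonsymmetric matrices. For large $n$ and the standard starting point, the following statements hold with high probability.

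- The update $\theta=c_0/\sqrt{\log n}$ keeps the iterates positive down to exponentially small accuracy. So $O(\sqrt{\log n})$ iterations per digit suffice (Theorem 4.1).
- An update $\theta\ge C_0/\sqrt{\log n}$ produces negative components at the first step. So no constant update is safe in all dimensions (Theorem 5.1).
- For Gaussian $q$, a two-stage schedule fixed in advance needs only $O(\log(n/\epsilon))$ iterations, and $O(\log n)$ iterations identify the exact solution (Corollary 4.2).

Good conditioning alone does not explain this. Section 5 gives a symmetric matrix with eigenvalues 1 and 3 for which $\theta=8/\sqrt n$ already fails.

The difficulty is that positivity requires an $\ell_\infty$ bound on each step, while the iterate depends on all the data and is never recentered. We compare the whole run with $n$ runs, each with one variable removed. This leave-one-out idea comes from statistics [4] and was applied to first-order iterations in [9, 17]. Here it is developed for Newton iterates that approach the boundary of the orthant. We also use Gordon's inequality [5] and the sign-invariance argument known from pivoting methods [1, 13].

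Section 2 presents the algorithm and the models. Section 3 proves that the iterates stay positive, and Section 4 counts the iterations. Section 5 treats larger updates, and Section 6 concludes.

## 2. Algorithm

Fix $\gamma\in(0,1/2)$ and write $\ell=\sqrt{\log n}$. The letters $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change from line to line. Throughout, $n$ exceeds a constant depending only on $\gamma$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $e$ is the vector of ones.

Let $A$ be an $n\times m$ matrix with independent $N(0,1/n)$ entries, where $m\le n/\gamma$. Let $W$ be a deterministic $m\times m$ matrix. We assume

$$M=AWA^T,\qquad \|W\|\le1/\gamma,\qquad y^TWy\ge\|y\|^2\ \text{ for all } y. \tag{2}$$

Then $u^TMu\ge\|A^Tu\|^2$, so $M$ is monotone. The starting point is $x^0=s^0=\zeta e$, with $\zeta>0$ deterministic. We consider two models for $q$.

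**Model G (Gaussian).** The vector $q$ is standard Gaussian and independent of $A$. We assume $m\ge(\frac12+\gamma)n$ and $\zeta\ge\log n$.

**Model P (planted).** We have $q=s^*-Mx^*$, where $x^*,s^*\ge0$ are deterministic and $x^*s^*=0$. With $B=\{j:x_j^*>0\}$, we assume $m\ge\frac12(n+|B|)+\gamma n$ and $\zeta\ge2\|x^*+s^*\|_\infty$.

The planted solution may be degenerate and arbitrarily scaled. The number $\frac12(n+|B|)$ is the threshold for unique nonnegative recovery in [3].

In Model G the constant $\frac12$ cannot be lowered. Feasibility puts the rows of $(A,q)$ in a common half-space. By Wendel's theorem [14] this has probability $2^{1-n}\sum_{j\le m}\binom{n-1}{j}$, which tends to zero if $m\le(\frac12-\gamma)n$.

Put $r^0=s^0-Mx^0-q$, $\mu_0=\zeta^2$, $\mu_{k+1}=(1-\theta_k)\mu_k$ and $\nu_k=\mu_k/\mu_0$. As in [8], the search direction solves

$$\begin{aligned}M\Delta x^k-\Delta s^k&=\theta_k\nu_kr^0,\\ s^k\Delta x^k+x^k\Delta s^k&=\mu_{k+1}e-x^ks^k.\end{aligned} \tag{3}$$

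By monotonicity, this system has a unique solution whenever $x^k,s^k>0$.

> **Full-Newton-Step Infeasible *IPM***
>
> **Input:** accuracy $\epsilon$, size $\zeta$, updates $\theta_0,\theta_1,\ldots\in(0,1)$.
>
> Set $x^0=s^0=\zeta e$ and $k=0$.
>
> **while** $\max\{(x^k)^Ts^k,\|s^k-Mx^k-q\|\}\ge\epsilon$ **do**
>
> $\quad$ Solve (3).
>
> $\quad$ Set $(x^{k+1},s^{k+1})=(x^k,s^k)+(\Delta x^k,\Delta s^k)$ and increase $k$ by one.
>
> **end**

We call this the *Algorithm*. When all $\theta_k$ are equal, it is the method of [8].

A deterministic number $\rho\in[0,\zeta]$ determines when longer steps may begin. In Model P it is any number such that at most $n/\ell^2$ indices have $x_j^*+s_j^*<\rho$. In Model G we take $\rho=\ell^{-3}$. The choice $\rho=0$ is allowed in both models. We analyze deterministic updates with

$$\theta_k\le\begin{cases}c_0/\ell,&\mu_k>\rho^2/\ell^2,\\ c_0,&\mu_k\le\rho^2/\ell^2.\end{cases} \tag{4}$$

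Here $c_0=\beta^2$, and the constant $\beta=\beta(\gamma)\le1/4$ is chosen in Lemma 7.

## 3. Analysis of the *Algorithm*

For pairs $z=(x,s)$ and $d=(u,v)$, define

$$Lz=s-Mx,\qquad [z,d]=xv+su.$$

The bracket is symmetric and bilinear. The map $d\mapsto[z,d]$ has Frobenius norm $\|z\|$ and spectral norm at most $2\|z\|_\infty$. With $z^k=(x^k,s^k)$ and $\Delta^k=z^{k+1}-z^k$, system (3) gives

$$Lz^k=q+\nu_kr^0,\qquad [z^k,z^{k+1}]=\mu_{k+1}e+x^ks^k,\qquad x^{k+1}s^{k+1}=\mu_{k+1}e+\Delta x^k\Delta s^k. \tag{5}$$

The first lemma reduces positivity to an $\ell_\infty$ estimate.

**Lemma 1.** *Suppose $z^k>0$, $x^ks^k\ge\mu_ke/2$ and $\|\Delta^k\|_\infty\le\frac12\sqrt{\mu_{k+1}}$. Then $z^{k+1}>0$ and $\frac12\mu_{k+1}e\le x^{k+1}s^{k+1}\le2\mu_{k+1}e$.*

**Proof.** The bounds on the products follow from (5). Moreover, $x_j^{k+1}+s_j^{k+1}\ge\sqrt{2\mu_k}-\sqrt{\mu_{k+1}}>0$. Two numbers with positive sum and product are positive. ∎

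### 3.1. Stability of the Newton system

We use Gaussian concentration: if $g$ is standard Gaussian and $f$ is 1-Lipschitz, then

$$\Pr\{f(g)>\mathbb Ef(g)+t\}\le e^{-t^2/2}. \tag{6}$$

We also use Gordon's inequality [5]: for a closed set $\mathcal U$ of unit vectors in $\mathbb R^n$,

$$\sqrt n\,\mathbb E\min_{u\in\mathcal U}\|A^Tu\|\ge\sqrt{m-1}-\mathbb E\max_{u\in\mathcal U}g^Tu.$$

In Model G, set $B=\emptyset$.

**Lemma 2.** *With probability at least $1-e^{-cn}$, we have $\|A\|\le C$, and $\|A^Tu\|\ge c\|u\|$ for every $u$ of either of the following kinds:*

*(i) $u$ has at most $m-\gamma n/2$ nonzero entries;*

*(ii) $u_j\ge0$ for all $j\notin B$.*

**Proof.** The norm bound follows from $\mathbb E\|A\|\le1+\sqrt{m/n}$ and (6).

For (i), take a $\tau$-net of the unit sphere on each possible support, with $\tau<1$. Together these nets have at most $2^n(3/\tau)^{m-\gamma n/2}$ points. If $\|A\|\le C$ and a unit vector of kind (i) has $\|A^Tu\|\le\tau$, then some net point $u_0$ has $\|A^Tu_0\|\le(1+C)\tau$. For a fixed unit vector $u_0$,

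$$\Pr\{\|A^Tu_0\|\le t\}\le(et^2n/m)^{m/2}\le(3t)^m.$$

The union bound is therefore at most $C^n\tau^{\gamma n/2}$, which is below $e^{-n}$ for a small constant $\tau$.

For (ii), the projection of $g$ onto this cone has expected squared norm $(n+|B|)/2$. Gordon's lower bound is thus at least $\sqrt{m-1}-\sqrt{(n+|B|)/2}\ge c\sqrt n$. Now apply (6). ∎

**Lemma 3.** *In Model G, with probability at least $1-n^{-11}$, problem (1) has a unique solution, $x^*$ has at most $(\frac12+\frac\gamma{10})n$ nonzero entries, and $p=x^*+s^*$ satisfies*

$$\begin{gathered}n^{-13}\le p_j\le C\ell\ \text{ for all } j,\qquad \|p\|\le C\sqrt n,\\ \#\{j:p_j<c\}\le\gamma n/10,\qquad \#\{j:p_j<\ell^{-3}\}\le n/\ell^2.\end{gathered} \tag{7}$$

**Proof.** Fix an index set $S$ with $|S|\le(\frac12+\frac\gamma{10})n$, and let $N$ be its complement. Define $p=p(S)$ by

$$p_S=-M_{SS}^{-1}q_S,\qquad p_N=q_N+M_{NS}p_S.$$

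Let $\mathcal P_S$ be the event that the rows of $A$ indexed by $S$ are independent and the vector $|p|$ satisfies (7).

Condition on a matrix $A$ as in Lemma 2. The linear map $q\mapsto p$ and its inverse have norm at most $C$. Hence $p$ is centered Gaussian with covariance between $c^2I$ and $C^2I$. The first line of (7) therefore fails with probability at most $Cn^{-12}$.

In distribution, $p=cg+\hat p$ with $g$ standard Gaussian and independent of $\hat p$. Given $\hat p$, the events $|p_j|<t$ are independent and have probability at most $t/c$. By Hoeffding's inequality, at most $2nt/c$ of them occur, except with probability $e^{-2nt^2/c^2}$. This gives the second line of (7). Thus $\Pr(\mathcal P_S)\ge1-Cn^{-12}$.

For a diagonal sign matrix $\Sigma$, the change $(A,q)\mapsto(\Sigma A,\Sigma q)$ preserves the distribution and the event $\mathcal P_S$, and it sends $p$ to $\Sigma p$. Consequently

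$$\Pr\{\mathcal P_S,\ p>0\}=2^{-n}\Pr(\mathcal P_S).$$

On this event, $x^*=(p_S,0)$ and $s^*=(0,p_N)$ solve (1). Any solution $(x,s)$ satisfies

$$\|A^T(x-x^*)\|^2\le(x-x^*)^T(s-s^*)=-x^Ts^*-s^Tx^*\le0.$$

Hence $x_N=0$ and $A^T(x-x^*)=0$, so $x=x^*$. In particular, these events are disjoint for different $S$. The permitted sets $S$ form a fraction at least $1-e^{-cn}$ of all subsets, and summing over them proves the lemma. ∎

Let $\Omega$ be the event that the conclusions of Lemma 2 hold. In Model G we also require the conclusions of Lemma 3 and $\|q\|\le2\sqrt n$. On $\Omega$, in both models, $\|z^*\|_\infty\le\zeta$ and at most $n/\ell^2$ indices have $x_j^*+s_j^*<\rho$.

For $\nu\in(0,1]$ and $\mu=\nu\zeta^2$, define the reference pair

$$\bar z=(\bar x,\bar s)=(1-\nu)z^*+\nu z^0.$$

It satisfies $L\bar z=q+\nu r^0$, $\bar z\ge z^*$, $\bar x\bar s\le\mu e$ and $\|\bar z-z^*\|_\infty\le\nu\zeta\le\sqrt\mu$. Call $z$ *$\nu$-admissible* if

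$$z>0,\qquad Lz=L\bar z,\qquad \tfrac12\mu e\le xs\le2\mu e.$$

Once an index $i$ is fixed, a prime denotes its deletion. Thus $A'$ is $A$ without row $i$, $M'=A'WA'^T$, and $L'(u,v)=v-M'u$.

**Lemma 4.** *On $\Omega$, let $z$ be $\nu$-admissible and let $i$ be any index.*

*(i) We have $\|z-\bar z\|\le C\sqrt{n\mu}$.*

*(ii) Let $w=(w_x,w_s)>0$ satisfy $w_xw_s\ge\mu e/8$ and $(w_x)_j\le x_j+\sqrt\mu$ for $j\ne i$. Then every pair $d$ satisfies*

$$\|d\|\le C\left\|\frac{[w,d]}{w_x+w_s}\right\|+C\|Ld\|\le\frac{C}{\sqrt\mu}\|[w,d]\|+C\|Ld\|. \tag{8}$$

*The same holds for pairs $w,d$ without index $i$, with $L'$ in place of $L$.*

**Proof.** Since $s-\bar s=M(x-\bar x)$, expanding $(x-\bar x)^T(s-\bar s)$ gives

$$\|A^T(x-\bar x)\|^2+x^T\bar s\le x^Ts+\bar x^T\bar s\le3n\mu. \tag{9}$$

Let $J=\{j:\max(x_j,\bar x_j)\le\Gamma\sqrt\mu\}$, where $\Gamma\ge1$ is a large constant. We claim that $|J^c|+1\le m-\gamma n/2$. There are three cases.

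- *Model P.* The vector $u=x-(1-\nu)x^*=x-\bar x+\nu\zeta e$ agrees with $x$ outside $B$. By (9) and Lemma 2(ii), $\|u\|\le C\sqrt{n\mu}$. Outside $B$ we also have $\bar x_j\le\sqrt\mu$. So $|J^c|\le|B|+\gamma n/10$, while $|B|\le m-\gamma n$.
- *Model G with $\mu\ge1$.* By (7), $\|\bar x\|\le C\sqrt{n\mu}$. Then (9) and Lemma 2(ii) give $\|x\|\le C\sqrt{n\mu}$. So $|J^c|\le\gamma n/10$.
- *Model G with $\mu<1$.* At least $(\frac12-\frac\gamma5)n$ indices have $s_j^*\ge c$, and they have $\bar x_j\le\sqrt\mu$. By (9), $x^Ts^*\le3n\mu$, so all but $\gamma n/10$ of them have $x_j\le C\mu\le C\sqrt\mu$. So $|J^c|\le(\frac12+\frac{3\gamma}{10})n$.

The claim follows in each case. Applying Lemma 2(i) to the part of a vector supported on $J^c\cup\{i\}$, we obtain

$$\|u\|\le C\big(\|A^Tu\|+\|u_{J\setminus\{i\}}\|\big)\quad\text{for all }u. \tag{10}$$

Part (i) follows from (9) and (10) with $u=x-\bar x$.

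For (ii), put $f=[w,d]/(w_x+w_s)$, $(u,v)=d-(f,f)$ and $r=v-Mu$. Then $v=-(w_s/w_x)u$ and $\|r\|\le\|Ld\|+C\|f\|$. On $J\setminus\{i\}$, the ratio $w_s/w_x$ is at least $1/(8(\Gamma+1)^2)$. By (10),

$$-u^Tr\ge\|A^Tu\|^2+c\|u_{J\setminus\{i\}}\|^2\ge c\|u\|^2.$$

Thus $\|u\|\le C\|r\|$ and $\|v\|\le C\|r\|$. Since $w_x+w_s\ge\sqrt{\mu/2}\,e$, this proves (8). Without index $i$, use the same argument and apply (10) to $u$ extended by zero. ∎

### 3.2. Removing one variable

Fix a number of iterations $K\ge1$ and an index $i$. Let $a^T$ be row $i$ of $A$. Freezing $x_i$ at a value $t\ge0$ gives the *reduced problem*, an *LCP* with data

$$M',\qquad \tilde q(t)=q'+tA'Wa.$$

For $t=x_i^*$, the pair $(z^*)'$ solves it.

**Lemma 5.** *For those $t$ for which the reduced problem has a solution $x(t)$, the vector $\omega(t)=A'^Tx(t)+ta$ does not depend on the choice of solution. Moreover,*

$$\|\omega(t_1)-\omega(t_2)\|\le\|W\|\,\|a\|\,|t_1-t_2|.$$

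**Proof.** Define $u$ by $u'=x(t_1)-x(t_2)$ and $u_i=t_1-t_2$. The vector $(Mu)'$ is the difference of the two slack vectors, so complementarity gives $u'^T(Mu)'\le0$. Hence

$$\|A^Tu\|^2\le u^TMu\le u_i\,a^TWA^Tu.$$

This proves the inequality. The case $t_1=t_2$ proves the first statement. ∎

Run the *Algorithm* on the reduced problem, with the same $\zeta$ and the same updates. Denote its iterates and steps by $\tilde z^k$ and $\tilde\Delta^k$. Let $Q_k(f,r)$ be the solution $d$ of

$$[\tilde z^k,d]=f,\qquad L'd=r.$$

Define linear maps and vectors by

$$T_kd=Q_k(-[\tilde\Delta^k,d],0),\qquad F_ky=Q_k(0,A'Wy),\qquad \Phi_{kj}=T_{k-1}\cdots T_{j+1}F_j,$$

$$b_k=WA'^T\big(\tilde x^k-(1-\nu_k)x(t)-\nu_k\zeta e\big),$$

where $\Phi_{j+1,j}=F_j$. Let $\mathcal H$ consist of those of the following matrices that are defined:

- each row of $\Phi_{kj}$, for $0\le j<k\le K$;
- the map $y\mapsto[\tilde\Delta^k,\Phi_{kj}y]$, for $0\le j<k<K$;
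- the rows $b_k^T$ for $k\le K$, and $(b_{k+1}-b_k)^T$ for $k<K$.

There are at most $3nK^2$ of them. By Lemma 5, they depend only on $(A',\tilde q(t))$.

**Lemma 6.** *Outside an event of probability at most $K^2n^{-15}$, the following holds on $\Omega$. For every $i$, with $t=x_i^*$,*

$$\|Ha\|\le\frac C{\sqrt n}\big(\|H\|_F+\ell\|H\|\big)\quad\text{for all }H\in\mathcal H. \tag{11}$$

**Proof.** If $a^0$ is centered Gaussian with covariance at most $I/n$ and $H$ is fixed, then (6) gives

$$\Pr\{\sqrt n\,\|Ha^0\|>\|H\|_F+6\ell\|H\|\}\le n^{-18}. \tag{12}$$

In Model P we have $\tilde q(x_i^*)=(s^*)'-M'(x^*)'$. So $\mathcal H$ is independent of $a$, and a union bound finishes the proof.

In Model G the value $x_i^*$ is random. First fix $t\in[0,C\ell]$, with $C$ as in (7), and put $V=A'W$. Given $(A',\tilde q(t))$, the vector $a$ is Gaussian with covariance at most $I/n$ and mean

$$\frac tnV^T\Big(I+\frac{t^2}nVV^T\Big)^{-1}\tilde q(t).$$

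If $\|A\|\le C$ and $\|q'\|\le2\sqrt n$, this mean has norm at most $C\ell/\sqrt n$. Let $\mathcal B(t)$ be the event that these two norm bounds hold and (11) fails for this $t$. With a suitable constant in (11), inequality (12) gives $\Pr(\mathcal B(t))\le3K^2n^{-17}$.

The event $\mathcal B(t)$ depends only on $(A,q')$. Condition on these data, and let $\mathcal T$ be the set of $t\in(0,C\ell]$ for which $\mathcal B(t)$ occurs and $\omega(t)$ is defined. If $x_i^*=t\in\mathcal T$, then $s_i^*=0$, which means $q_i=-a^TW\omega(t)$. By Lemma 5, the right side is a $C$-Lipschitz function on $\mathcal T$. Since $q_i$ is independent of $(A,q')$ and has density at most 1, this has conditional probability at most $C$ times the measure of $\mathcal T$.

By Fubini's theorem, the failure probability for index $i$ is at most

$$\Pr(\mathcal B(0))+C\int_0^{C\ell}\Pr(\mathcal B(t))\,dt\le C\ell K^2n^{-17}.$$

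Sum over $i$. ∎

### 3.3. Comparison of the two runs

From now on $t=x_i^*$. Let $\bar z^k$ be the reference pair for $\nu_k$, and let $\bar\Delta^k=\bar z^{k+1}-\bar z^k$. Extend $\tilde z^k$ to a full pair $\hat z^k$ by inserting $(\bar x_i^k,\bar s_i^k)$ at index $i$. Put

$$y^k=z^k-\hat z^k,\qquad E^k=(y^k)'=(z^k)'-\tilde z^k,\qquad \xi_k=x_i^k-\bar x_i^k.$$

We have $L(z^k-\bar z^k)=0$ and $L'(\tilde z^k-(\bar z^k)')=0$, and also $b_k=WA'^T(\tilde x^k-(\bar x^k)')$. With $e_i$ the $i$th unit vector, it follows that

$$Ly^k=(b_k^Ta)\,e_i,\qquad L'E^k=\xi_kA'Wa. \tag{13}$$

Subtracting the middle identities in (5) for the two runs gives

$$[\tilde z^k,E^{k+1}]=-[\tilde\Delta^k,E^k]+[E^k,\tfrac12E^k-E^{k+1}].$$

Since $E^0=0$, we can therefore write $E^k=U^k+R^k$, where $R^0=0$ and

$$U^k=\sum_{j<k}\xi_{j+1}\Phi_{kj}a,\qquad R^{k+1}=T_kR^k+Q_k\big([E^k,\tfrac12E^k-E^{k+1}],0\big). \tag{14}$$

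By (11), the linear part $U^k$ will be spread evenly over the coordinates. This makes the quadratic remainder $R^k$ negligible.

**Lemma 7.** *There is $\beta=\beta(\gamma)\in(0,\frac14]$ with the following property. Suppose that $\Omega$ occurs, (11) holds for every $i$, and (4) holds with $c_0=\beta^2$. Then for all $0\le k\le K$ and all $i$:*

*(a) $z^k$ and $\tilde z^k$ are positive, and all their complementarity products lie in $[\mu_k/2,2\mu_k]$;*

*(b) $\|\Delta^{k-1}\|\le\beta\sqrt{n\mu_k}/\ell$, and each of $\|\Delta^{k-1}\|_\infty$, $\|\tilde\Delta^{k-1}\|_\infty$ and $\|y^k-y^{k-1}\|$ is at most $\beta\sqrt{\mu_k}$;*

*(c) $\|E^k\|_\infty\le\frac12\sqrt{\mu_k}$ and $\|R^k\|\le n^{-1/3}\sqrt{\mu_k}$.*

*Quantities with superscript $-1$ are zero.*

**Proof.** The constants $C$ below do not depend on $\beta$, $k$ or $K$, and the terms $o(1)$ tend to zero uniformly as $n\to\infty$. Since $\theta_k\le1/16$, we have $\sqrt{\mu_k}\le\frac98\sqrt{\mu_{k+1}}$.

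The claims hold for $k=0$. Assume they hold up to some $k<K$, and write $\mu=\mu_k$. Both next iterates are then defined.

*Step 1: the distance between the runs.* By (5) and (b),

$$\|(x^ks^k)'-\tilde x^k\tilde s^k\|=\tfrac12\big\|[(\Delta^{k-1})'+\tilde\Delta^{k-1},E^k-E^{k-1}]\big\|\le2\beta^2\mu. \tag{15}$$

Apply (8) with $w=\frac12(z^k+\hat z^k)$ and $d=y^k$. Its hypotheses hold because $w\ge z^k/2$ and $\|E^k\|_\infty\le\sqrt\mu$. The vector $[w,y^k]=x^ks^k-\hat x^k\hat s^k$ has norm at most $3\mu$. By (13), (11) and Lemma 4(i),

$$\|Ly^k\|\le\frac{C\ell}{\sqrt n}\|b_k\|\le C\ell\sqrt\mu+\frac{C\ell}{\sqrt n}\|y^k\|.$$

Absorbing the last term, we obtain

$$|\xi_k|\le\|y^k\|\le C\ell\sqrt{\mu_k}. \tag{16}$$

This argument applies at any index at which (a), (b) and $\|E^k\|_\infty\le\sqrt{\mu_k}$ hold.

*Step 2: the Euclidean length of the step.* We claim that

$$\|\bar\Delta^k\|_\infty\le\frac{\beta^2\sqrt\mu}\ell,\qquad \theta_k\left\|\frac{\mu e}{x^k+s^k}\right\|\le\frac{C\beta^2\sqrt{n\mu}}\ell. \tag{17}$$

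We always have $\|\bar\Delta^k\|_\infty\le\theta_k\sqrt{\nu_k\mu}$ and $x^k+s^k\ge\sqrt{2\mu}\,e$. This proves (17) in the first case of (4).

In the second case, $\nu_k\le\ell^{-2}$, which gives the first inequality. By Lemma 4(i), $\|z^k-z^*\|\le C\sqrt{n\mu}$. So at most $n/\ell^2+Cn\mu/\rho^2\le Cn/\ell^2$ indices have $x_j^k+s_j^k<\rho/2$. The ratio $\mu/(x_j^k+s_j^k)^2$ is at most $1/2$ at these indices and at most $4/\ell^2$ at the others. This gives the second inequality.

Now $[z^k,\Delta^k]=-\theta_k\mu e-\Delta x^{k-1}\Delta s^{k-1}$ and $L\Delta^k=L\bar\Delta^k$. By (8) with $w=z^k$, together with (b) and (17),

$$\|\Delta^k\|\le C\beta^2\sqrt{n\mu}/\ell. \tag{18}$$

*Step 3: the linear part.* For $j\le k$, properties (a) and (c) allow us to apply Lemma 4(ii) with $w=\tilde z^j$. Thus

$$\|Q_j(f,r)\|\le C\big(\|f\|/\sqrt{\mu_j}+\|r\|\big),\qquad \|F_j\|\le C.$$

For $j<k$, property (b) gives $\|T_j\|\le C\beta\le\frac12$ when $\beta$ is small. Using (16) and summing a geometric series, we get

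$$\sum_{j<k}|\xi_{j+1}|\,\|\Phi_{kj}\|\le C\ell\sqrt\mu.$$

Apply (11) to the rows of $\Phi_{kj}$ and to the maps $[\tilde\Delta^k,\Phi_{kj}\,\cdot\,]$. This gives

$$\|U^k\|_\infty\le C\ell^2\sqrt{\frac\mu n},\qquad \|[\tilde\Delta^k,U^k]\|\le C\ell\sqrt{\frac\mu n}\,\big(\|\tilde\Delta^k\|+\ell\|\tilde\Delta^k\|_\infty\big). \tag{19}$$

*Step 4: the largest component of the step.* Let $d=y^{k+1}-y^k$, which depends on $i$, and put $D=\beta^2\sqrt\mu+\max_i\|d\|$. At index $i$ the pair $d$ equals $\Delta^k-\bar\Delta^k$, and elsewhere it equals $\Delta^k-\tilde\Delta^k$. Hence

$$\|\Delta^k\|_\infty\le D,\qquad \|\tilde\Delta^k\|_\infty\le2D,\qquad \|\tilde\Delta^k\|\le\|\Delta^k\|+D. \tag{20}$$

By (18), (19), (20) and the bound on $R^k$,

$$\|[\tilde\Delta^k,E^k]\|/\sqrt\mu\le C\beta^2\sqrt\mu+o(1)D.$$

We now estimate the terms of (8) for $w=z^k$. Subtracting the two Newton equations gives

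$$[z^k,d]'=-\big((x^ks^k)'-\tilde x^k\tilde s^k\big)-[\tilde\Delta^k,E^k].$$

By (15), this vector divided by $\sqrt\mu$ has norm at most $C\beta^2\sqrt\mu+o(1)D$. At index $i$,

$$\frac{|[z^k,d]_i|}{x_i^k+s_i^k}\le\frac{|\mu_{k+1}-x_i^ks_i^k|}{\sqrt{2\mu}}+\|\bar\Delta^k\|_\infty\le C\beta^2\sqrt\mu.$$

Finally, (13), (11), (17), (18) and (20) give

$$\|Ld\|=|(b_{k+1}-b_k)^Ta|\le\frac{C\ell}{\sqrt n}\big(\|\tilde\Delta^k\|+\|\bar\Delta^k\|\big)\le C\beta^2\sqrt\mu+o(1)D.$$

Thus (8) yields $\|d\|\le C\beta^2\sqrt\mu+o(1)D$ for every $i$, and therefore $D\le C\beta^2\sqrt\mu$. For a sufficiently small constant $\beta$, (18) and (20) prove (b) at $k+1$. Lemma 1, applied to both runs, proves (a) at $k+1$.

*Step 5: the remainder.* We have

$$\|E^{k+1}\|_\infty\le\tfrac12\sqrt{\mu_k}+\beta\sqrt{\mu_{k+1}}\le\sqrt{\mu_{k+1}}.$$

So (16) holds at $k+1$. We now also have $\|T_k\|\le\frac12$, so the first bound in (19) holds at $k+1$. For $j\in\{k,k+1\}$, write

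$$[E^k,E^j]=[U^k,E^j]+[R^k,U^j]+[R^k,R^j].$$

This vector has norm at most $C\ell^3\mu/\sqrt n+2n^{-1/3}\sqrt\mu\,\|R^j\|$. By (14),

$$\|R^{k+1}\|\le\big(\tfrac12+o(1)\big)n^{-1/3}\sqrt{\mu_k}+o(1)\|R^{k+1}\|.$$

Hence $\|R^{k+1}\|\le n^{-1/3}\sqrt{\mu_{k+1}}$, and

$$\|E^{k+1}\|_\infty\le\|U^{k+1}\|_\infty+\|R^{k+1}\|\le\tfrac12\sqrt{\mu_{k+1}}.$$

This proves (c) and completes the induction. ∎

The main result of the section follows.

**Theorem 3.1.** *In Model G or P, let the deterministic updates satisfy (4), and let $K\ge1$. With probability at least $1-K^2n^{-10}$, the iterates $z^0,\ldots,z^K$ are defined and satisfy*

$$z^k>0,\qquad \tfrac12\mu_ke\le x^ks^k\le2\mu_ke,\qquad \|z^k-z^*\|_\infty\le C\sqrt{\mu_k\log n}.$$

**Proof.** By Lemmas 2, 3 and 6, the hypotheses of Lemma 7 hold with the stated probability. That lemma gives the first two assertions. At index $i$, the pair $z^k-\bar z^k$ agrees with $y^k$. The third assertion thus follows from (16) and $\|\bar z^k-z^*\|_\infty\le\sqrt{\mu_k}$. ∎

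## 4. Complexity analysis

An *$\epsilon$-solution* is a positive pair with $\max\{x^Ts,\|s-Mx-q\|\}<\epsilon$. We now count the iterations needed to find one.

**Theorem 4.1.** *Consider Model G or P, with $e^{-n}\le\epsilon\le1$ and $\zeta\le e^n$. Each of the following holds with probability at least $1-n^{-7}$.*

*(i) With the constant update $\theta=c_0/\sqrt{\log n}$, all iterates are positive, and the Algorithm finds an $\epsilon$-solution in*

$$O\Big(\sqrt{\log n}\,\log\frac{n(1+\zeta)}\epsilon\Big)$$

*iterations.*

*(ii) If $\rho>0$ and equality holds in (4), the same is true with the bound*

$$O\Big(\sqrt{\log n}\,\log\frac{\zeta\sqrt{\log n}}\rho+\log\frac{n(1+\zeta)}\epsilon\Big).$$

**Proof.** On the event used in Theorem 3.1, we have $\|r^0\|=\|L(z^0-z^*)\|\le C\zeta\sqrt n$ and $(x^k)^Ts^k\le2n\zeta^2\nu_k$. The *Algorithm* therefore stops once

$$\nu_k<\frac{\epsilon}{Cn(1+\zeta)^2}.$$

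Since $\nu_k\le\exp(-\sum_{j<k}\theta_j)$, this gives (i).

In (ii), the first stage has at most $1+(2\ell/c_0)\log(\zeta\ell/\rho)$ steps. Every later step has $\theta_k=c_0$, which gives the stated bound.

In both cases it suffices to apply Theorem 3.1 with $K\le C\ell n$. The failure probability is then at most $n^{-7}$. ∎

For Gaussian $q$, the two-stage schedule requires no information about the solution.

**Corollary 4.2.** *In Model G take $\zeta=\log n$. Use $\theta_k=c_0/\sqrt{\log n}$ while $\mu_k>(\log n)^{-4}$, and $\theta_k=c_0$ afterwards. The first stage has $O(\sqrt{\log n}\,\log\log n)$ steps. Each of the following holds with probability at least $1-n^{-7}$.*

*(i) For a given $\epsilon\in[e^{-n},1]$, an $\epsilon$-solution is found in $O(\log(n/\epsilon))$ iterations.*

*(ii) The exact solution is obtained from $O(\log n)$ iterations and one further linear system.*

**Proof.** Part (i) is Theorem 4.1(ii) with $\rho=\ell^{-3}$.

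For (ii), continue until $\mu_k\le n^{-27}$, which takes $O(\log n)$ steps. Theorem 3.1 gives $\|z^k-z^*\|_\infty<\frac12n^{-13}$. By (7), the set $S=\{j:x_j^k>s_j^k\}$ is the support of $x^*$. It remains to solve $M_{SS}x_S=-q_S$. ∎

## 5. Larger updates

This section shows that the order $1/\sqrt{\log n}$ in Theorem 4.1(i) cannot be increased. Let $\Psi(t)$ be the probability that a standard Gaussian variable exceeds $t$.

**Theorem 5.1.** *There is $C_0=C_0(\gamma)$ with the following property. In Model G or P, let the first update $\theta$ satisfy $C_0/\sqrt{\log n}\le\theta<1$. With probability at least $1-n^{-10}$, the vector $x^1$ has at least $\frac n2\Psi(C_0/\theta)\ge1$ negative entries.*

**Proof.** At the starting point, system (3) reduces to

$$(I+M)\Delta x^0=-\theta(\zeta Me+q).$$

Put $w=e-q/\zeta$ in Model G and $w=e-(x^*+s^*)/\zeta$ in Model P, and let $f=(I+M)^{-1}w$. Then $\Delta x^0$ equals $\theta\zeta(f-e)$ in Model G and $\theta\zeta(f-e)+\theta x^*$ in Model P. In both cases,

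$$x^1\le\zeta(e+\theta f). \tag{21}$$

The vector $w$ is independent of $A$, and its entries lie in $[\frac12,\frac32]$ except with probability $n^{-11}$. Condition on such a $w$.

Let $P$ be the orthogonal projection onto $w^\perp$, and write $f=\alpha w+v$ with $v=Pf$. Monotonicity gives $w^Tf\ge\|f\|^2$, and hence $\|I+M\|^{-2}\le\alpha\le1$. Applying $P$ to $w=(I+M)f$ gives $\alpha PMw=-P(I+M)v$. Therefore

$$\|v\|\ge\frac{\|PMw\|}{\|I+M\|^3}.$$

The Gaussian matrix $PA$ is independent of $A^Tw$, and $\|Wy\|\ge\|y\|$ by (2). By (6), except with probability $e^{-cn}$, we have $\|M\|\le C$ and

$$\|PMw\|=\|PA\,WA^Tw\|\ge\tfrac12\|A^Tw\|\ge\tfrac14\|w\|.$$

Thus $\|v\|\ge c\sqrt n$.

If $O$ is orthogonal and $Ow=w$, then replacing $A$ by $OA$ preserves the distribution and replaces $v$ by $Ov$. So $v/\|v\|$ is uniform on the unit sphere of $w^\perp$. We may represent it as $Pg/\|Pg\|$, with $g$ standard Gaussian. Except with probability $e^{-cn}$, we have $\|Pg\|\le2\sqrt n$ and $\|Pg-g\|_\infty\le1$.

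Every index with $g_j\le-C_0/\theta$ then satisfies

$$f_j\le\frac32-\frac c2\Big(\frac{C_0}\theta-1\Big)<-\frac1\theta,$$

provided $C_0$ is large enough. By (21), $x_j^1<0$ at such an index. The number of these indices is binomial, with mean $n\Psi(C_0/\theta)\ge n\Psi(\ell)\ge n^{1/3}$. It falls below half its mean with probability at most $\exp(-n^{1/3}/8)$. ∎

For a fixed $\theta$ and large $n$, a fixed fraction of the components therefore becomes negative. Together with Theorem 3.1, this places the dimension at which a small constant update stops being safe between $\exp(c/\theta^2)$ and $\exp(C/\theta^2)$.

This agrees qualitatively with Table 4 of [8], where only the largest update failed, and only in the largest dimension. Our constants are not explicit, and [8] does not specify its distribution, so the theorems do not predict the entries of that table.

Without randomness the situation is different, even for well-conditioned matrices. Take $q=0$ and $M=I+2uu^T$, where $u_1=1/\sqrt2$ and $u_j=1/\sqrt{2n-2}$ for $j>1$. The eigenvalues of $M$ are 1 and 3, and $(I+M)^{-1}=\frac12I-\frac14uu^T$. The first step gives

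$$\frac{x_1^1}\zeta=1-\frac\theta2-\frac\theta8\big(1+\sqrt{n-1}\big),$$

which is negative for $\theta\ge8/\sqrt n$.

## 6. Concluding remarks

In both Gaussian models, the largest constant update that keeps the full-Newton-step infeasible method inside the positive orthant has order $1/\sqrt{\log n}$. For Gaussian $q$, the restriction matters only during a short initial stage, and $O(\log(n/\epsilon))$ undamped steps suffice in total. No line search, centering step or feasible starting point is used.

The results have three limits. The lower bound concerns positivity at the first step from the standard starting point, and it does not describe a run that continues with negative components. Strong monotonicity of $W$ excludes the skew-symmetric matrices of linear programming. The constants $c_0$ and $C_0$ are not shown to coincide.

It remains to find the exact constant in the threshold, and to determine how the threshold changes for complementarity problems over other symmetric cones.

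## References

[1] Adler, I. and Megiddo, N. (1985). A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. *Journal of the ACM*, 32, 871–895.

[2] Anstreicher, K. M., Ji, J., Potra, F. A. and Ye, Y. (1999). Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. *Mathematics of Operations Research*, 24, 176–192.

[3] Donoho, D. L. and Tanner, J. (2010). Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete and Computational Geometry*, 43, 522–541.

[4] El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110, 14557–14562.

[5] Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics*, 1317, Springer, 84–106.

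[6] Kojima, M., Mizuno, S. and Yoshise, A. (1989). A polynomial-time algorithm for a class of linear complementarity problems. *Mathematical Programming*, 44, 1–26.

[7] Lee, J. and Yun, S. (2026). Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763.

[8] Lešaja, G. and Ozen, M. (2016). Improved full-Newton-step infeasible interior-point method for linear complementarity problems. *Croatian Operational Research Review*, 7, 1–18.

[9] Ma, C., Wang, K., Chi, Y. and Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation: gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution. *Foundations of Computational Mathematics*, 20, 451–632.

[10] Mizuno, S., Todd, M. J. and Ye, Y. (1993). On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, 18, 964–981.

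[11] Roos, C. (2006). A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. *SIAM Journal on Optimization*, 16, 1110–1136.

[12] Roos, C. (2015). An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization. *SIAM Journal on Optimization*, 25, 102–114.

[13] Todd, M. J. (1986). Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. *Mathematical Programming*, 35, 173–192.

[14] Wendel, J. G. (1962). A problem in geometric probability. *Mathematica Scandinavica*, 11, 109–111.

[15] Ye, Y. (1994). Toward probabilistic analysis of interior-point algorithms for linear programming. *Mathematics of Operations Research*, 19, 38–52.

[16] Ye, Y. (1997). On homogeneous and self-dual algorithms for LCP. *Mathematical Programming*, 76, 211–221.

[17] Zhong, Y. and Boumal, N. (2018). Near-optimal bounds for phase synchronization. *SIAM Journal on Optimization*, 28, 989–1016.
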